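# The Exact Worst-Case Trade-Off Between Maximum and Average Redundancy in Lossless Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Huffman code minimizes the average codeword length, but it may give a symbol a codeword much longer than its self-information. This paper determines the exact worst-case cost of forbidding this. For $D$-ary prefix codes and every $r\ge1$, we find the supremum, over finite sources, of the increase in average length caused by limiting the pointwise redundancy to $r$. It is a piecewise linear function of $D^r$ whose vertices are given by generalized Fibonacci numbers. A code meeting the bound is obtained from a Huffman code by lengthening at most one codeword and shortening others. Moreover, every finite source has a binary prefix code which minimizes the maximum pointwise redundancy, is nowhere longer than the Shannon code, and is within $1/4$ bit of the Huffman code on average. The constant $1/4$ is best possible. We also find how the worst-case cost decays under a limit on an exponential average of the redundancy with positive exponent, and its exact value for binary codes at most $k\geq 1$ bits longer than a fixed-length code.

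## I. Introduction

For a source with known distribution, the classical pay-offs of prefix coding are well understood one at a time. Huffman's algorithm minimizes the average length, and hence the average redundancy [1]. Other algorithms minimize the maximum pointwise redundancy or an exponential average of the redundancy [2], [3], and sharp bounds on optimal values are known [4], [5]. The exponential pay-off also arises in minimax coding for uncertain sources [6].

These pay-offs conflict. The Shannon code keeps every codeword within one letter of the self-information, but its average length can exceed the optimum by almost one letter. The Huffman code is optimal on average, but its pointwise redundancy can be arbitrarily large [7].

Charalambous, Charalambous and Rezaei [8] (see also [9]) proposed minimizing convex combinations of a maximum or exponential pay-off with an average pay-off. They treated real-valued lengths and left integer lengths open. For their redundancy pay-offs the integer constraint is the whole difficulty, because the real lengths $-\log p_i$ make every term vanish.

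This paper determines exactly which pairs of guarantees, one on the maximum pointwise redundancy and one on the loss against the Huffman code, can be met for every finite source by an actual prefix code. The proof is constructive and applies to every code alphabet.

### A. Objectives and Related Problems

A source is a probability vector $\mathbf p$ with $p_1\ge\dots\ge p_n>0$ and $n\ge2$. The code alphabet has $D\ge2$ letters, and $\log=\log_D$. A *power of $D$* is a number $D^j$ with $j\in\mathbb Z$. A prefix code is identified with its length vector, that is, an integer vector $\mathbf l$ with $\sum_iD^{-l_i}\le1$.

Let $L(\mathbf l)=\sum_ip_il_i$, and call a code *optimal* if it minimizes $L$. The *excess*, the maximum pointwise redundancy and the exponential redundancy of a code are
$$
E(\mathbf l)=L(\mathbf l)-\min_{\mathbf l'}L(\mathbf l'),\qquad R(\mathbf l)=\max_i\,(l_i+\log p_i),\qquad R_t(\mathbf l)=\frac1t\log\sum_ip_iD^{t(l_i+\log p_i)} .
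$$
The redundancy pay-offs of [8] are $\alpha R+(1-\alpha)(L-H)$ and $\alpha R_t+(1-\alpha)(L-H)$, where $H$ is the entropy and $\alpha\in[0,1]$.

The Shannon code $l_i=\lceil-\log p_i\rceil$ has $R<1$. The sources $(1-\epsilon,\epsilon)$ show that no limit $r<1$ on $R$ can be met for all sources. This leads to the following problems.

**Problem 1.** For $r\ge1$, determine
$$
\Delta(r)=\sup_{\mathbf p}\ \min\{E(\mathbf l):R(\mathbf l)\le r\},
$$
where the supremum is over sources of all finite sizes.

**Problem 2.** For $t>0$, determine the behavior as $r\to\infty$ of
$$
\Delta_t(r)=\sup_{\mathbf p}\ \min\{E(\mathbf l):R_t(\mathbf l)\le r\}.
$$

The answers involve the sequence
$$
G_0=0,\qquad G_1=1,\qquad G_{h+1}=G_h+(D-1)G_{h-1},
$$
which for $D=2$ is the Fibonacci sequence $F_h$. Put
$$
\gamma=\frac{1+\sqrt{4D-3}}2,\qquad \tau=\frac{\log\gamma}{1-\log\gamma}.
$$
Then $1<\gamma<D$, and induction gives $\gamma^{h-2}\le G_h\le\gamma^{h-1}$ for $h\ge1$. For $D=2$, $\gamma$ is the golden ratio and $\tau\approx2.27$. The main result, Theorem 2, is that for all $r\ge1$
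$$
\Delta(r)=\max_{K\ge3}\ \frac{1-G_{K+1}D^{\,r-K}}{G_K-1}. \tag{1}
$$

The closest earlier work concerns long Huffman codewords. Katona and Nemetz [7] bounded their length through the Fibonacci growth of probabilities along a path of the tree, and Lemma 3 below refines that argument. Schack [10] showed that the pointwise redundancy of a binary Huffman code exceeds $r$ with probability $O(2^{-\tau r})$, so the binary exponent $\tau$ is due to him. Milidiú and Laber [11] bounded the cost of limiting the maximum *length*, making room for long codewords by moving a light subtree down. Together these results suggest the order of magnitude of $\Delta(r)$ for binary codes, but they do not give its value at any $r$.

For a single source and limit, the best code can be computed by the coin collector method of Larmore and Hirschberg [12], as extended by Baer [13]. Lemma 1 borrows their coins. We know of no earlier determination of the worst-case excess of that code.

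## II. Problem 1: Weights and Exchange Rule

This section turns an optimal code into one that satisfies the limit. Throughout, $r$ is a real number for which some code has $R\le r$, and $\mathbf l^H$ is an optimal code with $R(\mathbf l^H)>r$. Define the *size*, *weight* and *demand* of symbol $i$ by
$$
q_i=D^{-l_i^H},\qquad w_i=D^{1-r}p_i,\qquad \kappa_i=D^{-\lfloor r-\log p_i\rfloor}.
$$
Then
$$
\kappa_i<w_i\le D\kappa_i. \tag{2}
$$
A code has $R\le r$ exactly when $D^{-l_i}\ge\kappa_i$ for all $i$. Hence $\sum_i\kappa_i\le1$. The *cost* of a code is $\sum_iw_il_i=D^{1-r}L(\mathbf l)$. For a set $A$ of symbols, $q(A)$, $w(A)$ and $\kappa(A)$ denote sums over $A$.

Since $D\equiv1\pmod{D-1}$, any $N$ powers of $D$ with smallest term $b$ and sum $1-db\le 1$ satisfy
$$
d\equiv1-N\pmod{D-1}. \tag{3}
$$

We first complete the code tree. Write $\sum_iq_i=1-d\,q_{\min}$, where $q_{\min}$ is the smallest size. Then $d\le D-2$, since otherwise a longest codeword could be shortened. If $d>0$, then (3) gives $n\not\equiv1\pmod{D-1}$, and applying (3) to the demands gives $\sum_i\kappa_i<1$.

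Let $D\varepsilon$ be the least of all sizes and demands. Add $d$ dummy symbols of size $q_{\min}$, weight $0$ and demand $\varepsilon$. Their total demand is less than $D\varepsilon$, while all sizes and all other demands are multiples of $D\varepsilon$. Thus, with the dummies included,
$$
\sum_i\kappa_i\le\sum_iq_i=1. \tag{4}
$$

Call a symbol *deficient* if $q_i<\kappa_i$, *tight* if $q_i=\kappa_i$, and *loose* if $q_i>\kappa_i$. These names always refer to the original sizes. Dummies are loose and satisfy the upper bound in (2). Define
$$
v=\sum_{i\text{ deficient}}\frac{\kappa_i-q_i}{D-1},\qquad \sigma(x)=\sum_{i\text{ loose},\ q_i\le x}\frac{q_i-\kappa_i}{D-1}.
$$
We have $v>0$, and $\sigma(1)\ge v$ by (4). Hence there is a power $s$ of $D$ with
$$
\sigma(s)<v\le\sigma(Ds). \tag{5}
$$
In particular some loose symbol has size $Ds$. All sizes are at most $1/D$, so $s=D^{1-K}$ for an integer $K\ge3$. The first lemma shows that the whole deficiency lies below the scale $s$.

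**Lemma 1.** $v<s$.

*Proof.* Give each deficient symbol $i$ coins of values $q_i,Dq_i,\dots,\kappa_i/D$. These coins have total value $v$. By (2), the owner of such a coin of value $c$ has $w_i>Dc$.

Give each loose symbol with $q_i\le Ds$ coins of values $q_i/D,q_i/D^2,\dots,\kappa_i$. This second family has total value $\sigma(Ds)\ge v$. Each of its coins has value $c\le s$, and its owner has $w_i\le Dc$.

Suppose $v\ge s$. Let $b$ be the maximum of $s$ and the values in the first family, so that $b\le v$. Each family consists of powers of $D$ not exceeding $b$ and has total at least $b$. Adding its coins in decreasing order therefore reaches $b$ exactly. Select such a subfamily from each family.

Shorten each deficient codeword by the number of its selected coins, and lengthen each loose codeword by the number of its selected coins. Shortening by $a$ letters raises the size by $D-1$ times the sum of the symbol's $a$ smallest coins. Lengthening by $a$ letters lowers it by $D-1$ times the sum of its $a$ largest coins. So the Kraft sum does not increase. The shortenings save more than $Db$ and the lengthenings cost at most $Db$. This contradicts the optimality of $\mathbf l^H$. ∎

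Put $B=\{i:q_i\le s\}$. A deficient symbol contributes at least $\kappa_i/D$ to $v$, so by Lemma 1 it has $\kappa_i\le s$. Thus $B$ contains all deficient symbols, and every member of $B$ has demand at most $s$. Being nonempty, $B$ also contains the dummies. By (2),
$$
\sum_{i\text{ deficient}}w_i\le D^2v<D^2s. \tag{6}
$$
Furthermore, $\kappa(B)-q(B)=(D-1)(v-\sigma(s))>0$. Discarding the demands of the dummies removes less than $D\varepsilon$ from this difference and leaves a multiple of $D\varepsilon$, which is therefore nonnegative. Now (2) gives
$$
w(B)\ge q(B). \tag{7}
$$

The next lemma shows that extra room given to $B$ removes every deficiency and also lowers the cost at a guaranteed rate.

**Lemma 2.** Let $x$ be a multiple of $s$ with $s\le x\le q(B)$. Codewords in $B$ can be shortened so that every demand is met, the Kraft sum grows by at most $(D-1)x$, and the cost falls by at least $x$.

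*Proof.* First raise the size of every deficient symbol to its demand. This adds $(D-1)v$ to the Kraft sum. Each removed letter corresponds to one coin of the first family in Lemma 1, so the saving is at least $Dv$.

Next set $y=x-v>0$, and scan the deficient and tight symbols of $B$ in order of nonincreasing demand. If $\kappa_i\le y$, shorten codeword $i$ by one further letter and subtract $\kappa_i$ from $y$. Otherwise skip $i$. Each such shortening adds $(D-1)\kappa_i$ to the Kraft sum and saves more than $\kappa_i$.

Let $y^*\ge0$ be the final value of $y$. The Kraft sum has grown by $(D-1)(x-y^*)$, and the saving is at least $Dv+(x-v-y^*)$. It remains to prove that
$$
y^*\le(D-1)v. \tag{8}
$$

A loose symbol has $q_i-\kappa_i\ge(1-1/D)q_i$. The loose symbols of $B$ thus have total size at most $D\sigma(s)<Dv$. Consequently every $A\subseteq B$ that contains all deficient symbols satisfies
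$$
\sum_{i\in A,\ i\text{ not loose}}\kappa_i\;>\;q(A)-Dv+(D-1)v\;=\;q(A)-v. \tag{9}
$$
Taking $A=B$ shows that some symbol is skipped. Let $b\le s$ be the demand of the last skipped symbol, and let $y_0$ be the value of $y$ at that moment. Then $y^*\le y_0<b$.

If $v\ge b$, then (8) holds. So assume $v<b$. Since $x$ and all demands subtracted before that moment are multiples of $b$, we have $y_0=b-v$. This gives (8) if $b\le Dv$.

Finally, $b>Dv$ is impossible. In that case every deficient symbol has $\kappa_i\le Dv<b$, so $A=\{i:q_i<b\}\subseteq B$ contains all of them. The sizes outside $A$ are multiples of $b$ and all sizes sum to $1$, so $q(A)\ge b$. The members of $A$ that are not loose have demands below $b$. They are therefore scanned after the last skip, and all are accepted. But by (9) their total demand exceeds $b-v=y_0$, a contradiction. ∎

**Remark 1 (Special Case).** Let $z$ be a loose symbol of size $Ds$. Lengthening its codeword by one letter respects its demand and frees $(D-1)s$ of the Kraft sum. Lemma 2 with $x=s$ then gives a code with $R\le r$ whose cost exceeds the optimum by at most $w_z-s$. Since $w_z\le D\kappa_z\le Ds$,
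$$
w_z-s\le\min\{(D-1)s,\ (1-1/D)w_z\}. \tag{10}
$$

It may be cheaper to obtain the room higher in the tree. Fix a complete $D$-ary tree whose leaves have the sizes $q_i$, a node of depth $j$ having size $D^{-j}$. A node of size $D^{h-1}s$ has *level* $h$. The root has level $K$, and $B$ is the set of leaves of level at most $1$.

For a node $u$ of level at least $1$, let $A_u$ be the set of leaves of its subtree, and put
$$
x(u)=q(A_u\cap B),\qquad \beta(u)=x(u)+w(A_u\setminus B).
$$
Call $u$ *marked* if $x(u)>0$. Every node of level $1$ is marked and has $x(u)=\beta(u)=s$. At an internal node of higher level, $x$ and $\beta$ are the sums of their values at the children. In particular $x(u)$ is a multiple of $s$.

An *exchange* is a pair $(z,u)$, where $u$ is a marked node of some level $h\ge1$ and $z$ is a loose leaf of level $h+1$. Its *price* is $w_z-\beta(u)$. It is carried out as follows.

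1. Lengthen codeword $z$ by one letter.
2. Shorten every codeword in $A_u\setminus B$ by one letter.
3. Apply Lemma 2 with $x=x(u)$.

The steps act on disjoint sets of symbols. The first frees $D-1$ times the size of $u$, and the other two together use at most that amount. The result is a code with $R\le r$ whose cost exceeds the optimum by at most the price.

Let $\delta s$ be the least price of an exchange. Remark 1 and the optimality of $\mathbf l^H$ give $0\le\delta\le D-1$. The next lemma shows that if all exchanges are expensive, the total weight is large.

**Lemma 3.** $\big((G_K-1)\delta+G_{K+1}\big)s\le D^{1-r}$.

*Proof.* Put $T_h=G_h\delta+G_{h+1}$, so that
$$
T_0=1,\qquad T_1=1+\delta,\qquad T_{h+1}=T_h+(D-1)T_{h-1}. \tag{11}
$$
Since $0\le\delta\le D-1$, we have $T_{h-1}+\delta\le T_h\le DT_{h-1}$ for $h\ge1$, and hence $T_h\le D^h$. We claim that a node $u$ of level $h$, $1\le h\le K$, satisfies
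$$
\beta(u)\ge\begin{cases}(T_h-\delta)s&\text{if }u\text{ is marked},\\ T_{h-1}s&\text{otherwise.}\end{cases}
$$
This holds for $h=1$. Assume it for some $h<K$. Then every node of level $h$ has $\beta\ge T_{h-1}s$. A node of level $h+1$ is of one of four kinds.

1. A marked node is internal and has a marked child. So $\beta\ge(T_h-\delta+(D-1)T_{h-1})s=(T_{h+1}-\delta)s$.
2. An unmarked internal node has $\beta\ge DT_{h-1}s\ge T_hs$.
3. A tight leaf $z$ has $\beta=w_z>q_z=D^hs\ge T_hs$.
4. A loose leaf $z$ forms an exchange with a marked node $u$ of level $h$, and such a node exists because $B\ne\emptyset$. So $\beta(z)=w_z\ge\beta(u)+\delta s\ge T_hs$.

This proves the claim. At the root, (7) gives $\beta\le\sum_iw_i=D^{1-r}$, and the lemma follows. ∎

These lemmas combine as follows.

**Theorem 1.** Suppose that some code has $R\le r$, and let $\mathbf l^H$ be an optimal code with $R(\mathbf l^H)>r$. There is an integer $K\ge3$ with $G_{K+1}D^{r-K}\le1$ for which the following hold.

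1. By lengthening one codeword of $\mathbf l^H$ by one letter and shortening others, one obtains a code $\mathbf l$ with $R(\mathbf l)\le r$ and
$$
E(\mathbf l)\le\min\left\{\frac{1-G_{K+1}D^{r-K}}{G_K-1},\ \ (D-1)D^{r-K},\ \ \Big(1-\frac1D\Big)p_1\right\}. \tag{12}
$$
2. The symbols with $l_i^H+\log p_i>r$ have total probability less than $D^{r-K+2}$.

*Proof.* Carry out an exchange of least price and delete the dummies. Multiplication by $D^{r-1}$ turns weights into probabilities and $s$ into $D^{r-K}$. Hence $E(\mathbf l)\le\delta D^{r-K}$, and Lemma 3 becomes
$$
(G_K-1)\,\delta D^{r-K}+G_{K+1}D^{r-K}\le1.
$$
This gives the condition on $K$ and the first bound in (12). The other two bounds follow from (10), and part 2 follows from (6). ∎

## III. Optimal Trade-Offs

This section shows that the first bound in (12) cannot be improved, and then derives the remaining results.

For $K\ge3$ and any real $\delta>0$, define $T_h$ by (11). Let $\mathcal S(K,\delta)$ be the unnormalized source with $D$ *unit symbols* of weight $1$ and, for each $h=1,\dots,K-2$, with $D-1$ symbols of weight $T_h$. Its total weight is
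$$
D+\sum_{h=1}^{K-2}(T_{h+2}-T_{h+1})=T_K-\delta=(G_K-1)\delta+G_{K+1}.
$$
The *comb* is the code that gives length $K-1$ to the unit symbols and length $K-1-h$ to the symbols of weight $T_h$. Let $C$ be its cost, that is, the weighted sum of its lengths.

**Lemma 4.** For $\mathcal S(K,\delta)$ the following hold.

1. The comb is the only optimal length vector.
2. Every code with Kraft sum less than $1$ whose unit symbols have length at most $K-1$ costs at least $C+1+\delta$.

*Proof.* Raise the weight of any one unit symbol by $\lambda\in[0,\delta]$. Huffman's algorithm may first merge the unit symbols into a node of weight $T_2-\delta+\lambda$. Given a node of weight $T_{h+1}-\delta+\lambda$, it may merge it with the symbols of weight $T_h$, because all other symbols weigh at least $T_{h+1}$. The result has weight $T_{h+2}-\delta+\lambda$. So the comb is optimal for every such $\lambda$.

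The number of symbols is congruent to $1$ modulo $D-1$. By (3), whenever the Kraft sum is less than $1$, any longest codeword can be shortened.

An optimal code therefore has Kraft sum $1$, and so it has at least $D$ longest codewords. For $\lambda=0$, the $D$ nodes merged at each step above are strictly lighter than all others. In an optimal code they must all have maximum length, since otherwise a swap would lower the cost. Merging them leaves an optimal code for the reduced source. Part 1 follows by induction.

For part 2, shorten a longest codeword by one letter, and let $C'\ge C$ be the new cost. If the symbol is not a unit symbol, the original cost was at least $C+T_1=C+1+\delta$. If it is a unit symbol, its new length is at most $K-2$. Raising its weight by $\lambda=\delta$ and using the optimality of the comb gives
$$
C'+\delta(K-2)\ge C+\delta(K-1).
$$
The original cost was then $C'+1\ge C+1+\delta$. ∎

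**Theorem 2.** Consider Problem 1. For every $D\ge2$ and $r\ge1$,
$$
\Delta(r)=\max_{K\ge3}\ \frac{1-G_{K+1}D^{\,r-K}}{G_K-1}.
$$
Equivalently, with $W_K=G_{K+2}-D+1$, the graph of $\Delta$ as a function of $D^r$ is the convex polygonal line with vertices
$$
P_K=\left(\frac{D^K}{W_K},\ \frac{D-1}{W_K}\right),\qquad K=3,4,\dots
$$
In particular $\Delta(1)=(D-1)/D^2$, and $\Delta(r)=\Theta(D^{-\tau r})$ for fixed $D$.

*Proof.* The terms in (1) tend to zero and are positive for large $K$, so the maximum exists and is positive. The Shannon code has $R\le r$, so Theorem 1 gives the upper bound.

For the lower bound, take any $K$ whose term is positive, and set
$$
\delta=\frac{D^{K-r}-G_{K+1}}{G_K-1}.
$$
Then $\mathcal S(K,\delta)$ has total weight $D^{K-r}$. For small $\epsilon>0$, raise each unit weight to $1+\epsilon$, add a new symbol of weight $\epsilon$, and subtract $(D+1)\epsilon$ from one weight $T_1$. The total is unchanged, and division by it gives a source.

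In a code with $R\le r$ for this source, a unit symbol of length $l$ satisfies $(1+\epsilon)D^l\le D^K$, so $l\le K-1$. The old symbols have Kraft sum less than $1$ because of the new one. By Lemma 4, the cost under the perturbed weights is at least $(1-(D+1)\epsilon)(C+1+\delta)$.

Without the limit, one may take the comb and place one unit symbol and the new symbol at length $K$. This costs $C+1+O(\epsilon)$. Letting $\epsilon\to0$ gives $\Delta(r)\ge\delta D^{r-K}$, which is the $K$th term of (1).

It remains to describe the graph. The recurrence for $G_h$ gives
$$
W_K-G_{K+1}=W_{K+1}-DG_{K+1}=(D-1)(G_K-1).
$$
Hence the $K$th term, as a function of $D^r$, is the line through $P_K$ and $P_{K+1}$. The same identities give $W_3=D^2$ and $W_{K+1}<DW_K$, so the abscissas increase from $D$. The slopes $-G_{K+1}D^{-K}/(G_K-1)$ increase with $K$, because $G_{K+2}\le DG_{K+1}$ and $G_{K+1}>G_K$. The maximum of the lines is therefore the stated polygonal line. Finally, $P_K$ has coordinates $\Theta((D/\gamma)^K)$ and $\Theta(\gamma^{-K})$, and $(D/\gamma)^\tau=\gamma$. ∎

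Theorem 1 also applies when the limit is the smallest one that the source permits.

**Theorem 3.** Every finite source has a code $\mathbf l$ that minimizes $R$, satisfies $l_i\le\lceil-\log p_i\rceil$ for all $i$, and has
$$
E(\mathbf l)\le\min\left\{\frac{D-1}{D^2},\ \Big(1-\frac1D\Big)p_1\right\}. \tag{13}
$$
Neither of the constants $(D-1)/D^2$ and $1-1/D$ can be lowered, even if the code is only required to have $R\le1$.

*Proof.* Let $r=\min R$. The Shannon code shows that $r<1$. If an optimal code has $R=r$, use it. Otherwise apply Theorem 1, where $(D-1)D^{r-K}<(D-1)/D^2$ because $K\ge3$. In both cases $l_i<1-\log p_i$, which means $l_i\le\lceil-\log p_i\rceil$.

For sharpness, use the sources in the proof of Theorem 2 with $r=1$ and $K=3$, so that $\delta=D-1$. As $\epsilon\to0$, their least excess subject to $R\le1$ tends to $(D-1)/D^2$, while $p_1\to1/D$. ∎

**Remark 2.** The single code of Theorem 3 is within $(1-\alpha)$ times the bound (13) of the integer optimum of the pay-off $\alpha R+(1-\alpha)(L-H)$ of [8], for all $\alpha\in[0,1]$ simultaneously. For blocks from a fixed memoryless source, the largest block probability decays exponentially in the block length, and so does this gap.

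Problem 2 has three regimes, separated at $t=\tau$. For $D=2$, part 1 below already follows from [10].

**Theorem 4.** Consider Problem 2 with $D\ge2$ and $t>0$ fixed, and let $r\to\infty$.

1. If $t<\tau$, then $\Delta_t(r)=0$ for all sufficiently large $r$.
2. If $t=\tau$, then $-\log\Delta_t(r)=\Theta(D^{\tau r})$.
3. If $t>\tau$, then $\Delta_t(r)=\Theta\big(D^{-t\tau r/(t-\tau)}\big)$.

*Proof.* Let $\rho_i=l_i^H+\log p_i$ for an optimal code, and put $g=\log\gamma$. Suppose $j\ge1$ and some $\rho_i>j$. The integer $K$ of Theorem 1 for the limit $j$ satisfies $D^{j-K}\le1/G_{K+1}\le D^{-g(K-1)}$. This implies $K-1\ge(j-1)/(1-g)$, and hence $D^{j-K}\le D^{-\tau(j-1)}$. Part 2 of that theorem gives the following $D$-ary form of Schack's bound:
$$
\sum_{i:\,\rho_i>j}p_i\le D^{2-\tau(j-1)},\qquad j\ge1. \tag{14}
$$

For an integer $m\ge1$, Theorems 1 and 2 give a code $\mathbf l$ with excess at most $\Delta(m)$ and pointwise redundancies at most $\min\{\rho_i+1,m\}$. Group the symbols according to whether $\rho_i\le1$, $j<\rho_i\le j+1$ for an integer $1\le j<m$, or $\rho_i>m$. Then (14) yields
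$$
D^{tR_t(\mathbf l)}\le c\sum_{j=0}^mD^{(t-\tau)j},
$$
where $c$ depends only on $D$ and $t$. Whenever the right side is at most $D^{tr}$, we obtain $\Delta_t(r)\le\Delta(m)=O(D^{-\tau m})$.

If $t<\tau$ and $r$ is large, every $m$ is allowed, which proves part 1. If $t=\tau$, one may take $m=\Theta(D^{\tau r})$. If $t>\tau$, one may take $m=tr/(t-\tau)-O(1)$. These choices give the upper bounds on $\Delta_t$.

For the lower bounds, normalize $\mathcal S(K,1)$. Its weights are integers with total $\Theta(\gamma^K)$. By Lemma 4, every code other than the comb has excess $\Omega(\gamma^{-K})$. For each $1\le j\le K-2$, the comb has a codeword of length $j$ and probability $\Theta(\gamma^{-j})$. Since $t-g(1+t)=(1-g)(t-\tau)$, the comb has
$$
D^{tR_t}=\Omega\Big(\sum_{j=1}^{K-2}D^{(1-g)(t-\tau)j}\Big).
$$
It therefore violates $R_t\le r$ for some $K=O(D^{\tau r})$ if $t=\tau$, and for some $K=\frac{tr}{(1-g)(t-\tau)}+O(1)$ if $t>\tau$. For that $K$ we have $\Delta_t(r)=\Omega(\gamma^{-K})$, as required. ∎

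The first problem of [8] also has a version with the maximum length in place of the maximum redundancy. For binary codes and the limit $\lceil\log n\rceil+k$, the bound of [11], taken uniformly in $n$, is $\gamma^{1-k}$. Combining the construction of [11] with the idea of Lemma 3 gives the exact value, and allows any reference code in place of the fixed-length one.

**Theorem 5.** Let $D=2$ and let $k\ge1$ be an integer. For every finite source and every code $\mathbf l^0$, there is a code $\mathbf l$ with $l_i\le l_i^0+k$ for all $i$ and
$$
E(\mathbf l)\le\frac{2}{F_{k+3}-1}.
$$
No smaller bound holds for all $n$, even when $l_i^0=\lceil\log n\rceil$ for all $i$.

*Proof.* Let $\mathbf l'$ have the least excess $\Phi$ among codes with Kraft sum at most $1-2^{-k}$. Then $l_i=\min\{l_i',l_i^0+k\}$ is a code with excess at most $\Phi$.

Take a Huffman tree. If it has no node of depth $k$, it already satisfies the limits. Otherwise let $u$ be a node of depth $k$ with the least probability $a$. Let $S_j$ be the probability of its ancestor of depth $j$, so that $S_0=1$ and $S_k=a$.

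Moving a subtree from depth $k-1$ to depth $k$ frees $2^{-k}$ of the Kraft sum, at a cost equal to its probability. Hence $S_{k-1}\ge\Phi$. Also $S_{k-1}\ge2a$. With $\mu=\max\{\Phi-a,0\}$, it follows that
$$
S_k+\mu\ge\Phi,\qquad S_{k-1}+\mu\ge(\Phi/2+a)+(\Phi-a)=3\Phi/2.
$$

For $1\le j\le k-1$, swap the subtree at depth $j+1$ that contains $u$ with the sibling of its parent. This costs $S_{j-1}-S_j-S_{j+1}\ge0$ and brings $u$ to depth $k-1$. Moving $u$ down then costs $a$. Therefore $S_{j-1}-S_j-S_{j+1}\ge\mu$, that is,
$$
S_{j-1}+\mu\ge(S_j+\mu)+(S_{j+1}+\mu).
$$
Iteration gives $1+\mu\ge F_k(S_{k-1}+\mu)+F_{k-1}(S_k+\mu)$, and so
$$
1\ge\Phi+\tfrac32(F_k-1)\Phi+F_{k-1}\Phi=\tfrac12(F_{k+3}-1)\Phi.
$$

For sharpness, take $n=2^m$ symbols. Give $k+2$ of them the weights $F_1,\dots,F_{k+1}$ and $\eta>0$, and give the others weight $4^{-m}$. Keep $\eta$ fixed and let $m\to\infty$. The total weight tends to $F_{k+3}-1+\eta$.

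Without a limit, one may give $F_j$ length $k+2-j$, give $\eta$ length $k+2$, and give the others length $m+k+2$. This costs $C_0+(k+2)\eta+o(1)$, where $C_0=\sum_{j=1}^{k+1}F_j(k+2-j)$.

By the first part, the best code with lengths at most $m+k$ has bounded cost. So the lengths of the first $k+2$ symbols stay bounded. Their Kraft sum is at most $1-2^{-k}+(k+2)2^{-m-k}$, and hence at most $1-2^{-k}$ for large $m$. Adjoining a codeword of length $k$ turns these $k+2$ lengths into a code for the weights $F_1,\dots,F_{k+1},0,1$.

For those weights, Huffman's algorithm may merge $0$ with $1$ and then absorb $F_1,F_2,\dots$ in order. The optimal cost is thus $C_0+k+2$, and so the limited code costs at least $C_0+2$. Letting $m\to\infty$ and then $\eta\to0$ completes the proof. ∎

### A. An Algorithm for Computing the Code

The proof of Theorem 1 gives the following procedure. Its input is a sorted source and a limit $r$ that some code satisfies.

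**Algorithm 1**

1. Build a Huffman tree. If it has $R\le r$, return its lengths.
2. Compute the weights and demands, add the dummies, and find $v$ and $s$ from (5).
3. Compute $x(u)$ and $\beta(u)$ from level $1$ upward.
4. For each level $h\ge1$, pair the marked node of largest $\beta$ with the lightest loose leaf of level $h+1$, if there is one.
5. Carry out the exchange of least price among these pairs, and return the lengths of the original symbols.

Each step takes a constant number of passes over the sorted symbols or the tree. For fixed $D$ the algorithm uses $O(n)$ operations, counting real arithmetic, comparisons, powers of $D$ and the evaluation of $\lfloor r-\log p_i\rfloor$ at unit cost. For $r\ge1$ its output has excess at most $\Delta(r)$. The output need not be the best code for the particular source.

### B. Illustrative Example

Let $D=2$, $r=1$ and $\mathbf p=(0.46,\,0.26,\,0.26,\,0.02)$. The Huffman lengths $(1,2,3,3)$ have average $1.82$, and the third codeword violates the limit.

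The demands are $(\frac14,\frac14,\frac14,\frac1{64})$, so $v=\frac18$. Since $\sigma(\frac14)=\frac7{64}$ and $\sigma(\frac12)=\frac{23}{64}$, we have $s=\frac14$ and $K=3$. Every exchange lengthens the first codeword and has price $0.46-0.25=0.21$. The algorithm returns $(2,2,2,3)$, with excess $0.20$. The best code satisfying the limit is $(2,2,2,2)$, with excess $0.18$.

For binary codes, the first vertices $(2^r,\Delta(r))$ of the trade-off are
$$
\Big(2,\frac14\Big),\quad\Big(\frac{16}7,\frac17\Big),\quad\Big(\frac83,\frac1{12}\Big),\quad\Big(\frac{16}5,\frac1{20}\Big),\quad\Big(\frac{128}{33},\frac1{33}\Big).
$$
At integer limits, (1) gives the following values.

| Limit $r$ (bits) | Maximizing $K$ | Worst-case excess $\Delta(r)$ (bits) |
|---|---|---|
| 1 | 3 | $1/4$ |
| 2 | 7 | $11/384\approx0.0286$ |
| 3 | 10 | $13/2304\approx0.0056$ |

## IV. Conclusion and Future Directions

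A limit $r$ on the pointwise redundancy and a limit $e$ on the excess over the Huffman code can be met together for every finite source exactly when $r\ge1$ and $e\ge\Delta(r)$, with $\Delta$ given by (1). One exchange in a Huffman tree suffices to meet them.

Three questions remain open. The first is the exact worst case for $r<1$ among sources that admit such a limit, where Theorem 1 gives only an upper bound. The second is the exact form of $\Delta_t$, for which Theorem 4 gives the rate of decay. The third is the analogue of Theorem 5 for $D>2$.

## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, pp. 1098–1101, 1952.

[2] M. Drmota and W. Szpankowski, "Precise minimax redundancy and regret," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2686–2707, 2004.

[3] M. B. Baer, "A general framework for codes involving redundancy minimization," *IEEE Trans. Inf. Theory*, vol. 52, pp. 344–349, 2006.

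[4] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, pp. 668–674, 1978.

[5] M. B. Baer, "Tight bounds on minimum maximum pointwise redundancy," in *Proc. IEEE Int. Symp. Inf. Theory*, 2008, pp. 1944–1948.

[6] M. B. Baer, F. Rezaei, and C. D. Charalambous, "Minimum redundancy coding for uncertain sources," arXiv:1102.2678, 2011.

[7] G. O. H. Katona and T. O. H. Nemetz, "Huffman codes and self-information," *IEEE Trans. Inf. Theory*, vol. 22, pp. 337–340, 1976.

[8] C. D. Charalambous, T. Charalambous, and F. Rezaei, "Lossless coding with generalized criteria," arXiv:1102.2207, 2011.

[9] T. Charalambous, C. D. Charalambous, and F. Rezaei, "Optimal merging algorithms for lossless codes with generalized criteria," arXiv:1112.1715, 2011.

[10] R. Schack, "The length of a typical Huffman codeword," *IEEE Trans. Inf. Theory*, vol. 40, pp. 1246–1247, 1994.

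[11] R. L. Milidiú and E. S. Laber, "Bounding the inefficiency of length-restricted prefix codes," *Algorithmica*, vol. 31, pp. 513–529, 2001.

[12] L. L. Larmore and D. S. Hirschberg, "A fast algorithm for optimal length-limited Huffman codes," *J. ACM*, vol. 37, pp. 464–473, 1990.

[13] M. B. Baer, "Source coding for quasiarithmetic penalties," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4380–4393, 2006.
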